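# Sharp limits for regularizing the average realized volatility matrix in a constant-volatility model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large portfolios are often built by compressing $n$ noisy intraday prices on each of $p$ assets into the average realized volatility matrix (ARVM) and then regularizing it. The known rate for such procedures is $n^{-1/6}$, up to logarithms, whereas the raw prices allow $n^{-1/4}$. We determine how much of this gap can be closed by any procedure that sees only the ARVM and the estimated noise variances. Our model has constant volatility, no drift, synchronous equally spaced prices, Gaussian noise, and a well-conditioned precision matrix with a bounded number of nonzero entries per row. With the best subsampling scale, the minimax rate for the precision matrix is $\min\{1,(\log p/N)^{1/2}\}$, where $N$ equals $n^{1/3}$ for $p\le n^{1/3}$, $(np)^{1/4}$ for $n^{1/3}\le p\le n$, and $n^{1/2}$ for $p\ge n$. Thus the exponent $1/6$ cannot be improved for small portfolios. For large ones, the leading eigenvectors of the same matrix are more informative than its entries, and for $p\ge n$ they yield the optimal rate of the raw data. The minimax relative excess risk of minimum variance portfolios, with or without short sales, is $1/N$ up to a factor $\log p$.

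**Keywords and phrases:** High-frequency data, Minimax lower bound, Portfolio allocation, Precision matrix, Regularization, Two-scale estimator.

## 1. INTRODUCTION

Minimum variance allocation depends on the inverse of the volatility matrix of the assets. Intraday prices allow this matrix to be estimated from a single day, but they are contaminated by microstructure noise. Zhang et al. [16] removed the noise bias by subsampling and averaging, at the rate $n^{-1/6}$. Wang and Zou [14] extended this construction to many assets through the ARVM. Zou, Wang and Wu [17] applied a SCAD-penalized likelihood to the ARVM to obtain a sparse precision matrix and a portfolio. They state the rate $n^{-1/6}$, apart from a penalty bias, together with a sparsity property.

Two-scale matrices are also the input of other procedures. Fan et al. [4] proved entrywise concentration at the scale $n^{-1/6}$ and applied it to exposure-constrained portfolios. Brownlees et al. [2] used the graphical lasso, and Lam and Feng [8] regularized the eigenvalues. Koike [7] gave a general theory for the graphical lasso, in which the rate is inherited from the entrywise error of the input matrix.

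The optimal rate under noise is $n^{-1/4}$ (Gloter and Jacod [5]). The known ways to reach it return to the raw prices, for example through the multi-scale estimator of Zhang [15] or through pre-averaging. Tao et al. [11] established the minimax rate for sparse volatility matrices, which involves $n^{-1/4}\sqrt{\log p}$, and contrasted it with the slower rate of the thresholded ARVM. Cai et al. [3] developed minimum variance portfolios from high-frequency data under a sparse precision matrix.

These results do not say whether the slower rate in [17] comes from the penalty or from the compression of the data into the ARVM. We answer this question in a constant-volatility Gaussian submodel of [17], with a well-conditioned precision matrix and boundedly many nonzero entries per row. The ARVM is then worth

$$N=\max\big\{n^{1/3},\ (n\min(n,p))^{1/4}\big\}\tag{1}$$

independent observations. When $p\le n^{1/3}$, no penalty, tuning rule or subsampling scale improves the exponent $1/6$. When $p$ is larger, the polynomial part of the rate becomes $(np)^{-1/8}$, until it reaches $n^{-1/4}$ at $p=n$. To our knowledge, this is the first lower bound for arbitrary functions of a two-scale matrix, and the first proof that such a function can beat the exponent $1/6$.

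Several ingredients have precedents. Antognini and Sohl-Dickstein [1] and Onatski and Wang [9] showed that principal components of high-dimensional random walks line up with the cosine basis in time. Our estimator uses a related effect as a frequency filter, and corrects its bias by indirect inference (Gouriéroux et al. [6]). The lower bound uses single-edge alternatives, as in Wang et al. [13]. The new work is to bound the information that survives in the ARVM, and to control the filter entry by entry.

Section 2 describes the model and the estimator, and Section 3 states the results. Section 4 evaluates $N$ for typical designs, and Section 5 concludes. The proofs are in the Appendix.

## 2. METHODS

The log prices of $p$ assets follow $dX(t)=\Sigma^{1/2}dB(t)$ on $[0,1]$, where $B$ is a standard Brownian motion. We observe

$$Y_l=X(l/n)+\varepsilon_l,\qquad l=0,\dots,n.\tag{2}$$

Write $\Omega=\Sigma^{-1}$ and $\bar\sigma=\operatorname{tr}\Sigma/p$. Fix $M\ge2$ and an integer $s\ge2$, and assume the following.

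**(A1)** The $\varepsilon_l$ are independent $\mathcal N(0,H)$ vectors, independent of $X$, with $H=\operatorname{diag}(\eta_1,\dots,\eta_p)$ and $1/M\le\eta_i\le M$.

**(A2)** The eigenvalues of $\Sigma$ lie in $[1/M,M]$.

**(A3)** Each row of $\Omega$ has at most $s$ nonzero entries.

Let $\Theta$ be the compact set of such pairs $(\Sigma,H)$. Both matrices are unknown. We write $|\cdot|$ for the Euclidean norm. The symbols $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_{\max}$ and $\|\cdot\|_1$ denote the spectral, Frobenius, largest-entry and largest absolute column sum norms.

For a gross exposure $c\in[1,\infty]$, let $\mathcal W_c=\{w:\mathbf 1^\top w=1,\ \sum_i|w_i|\le c\}$. The choice $c=1$ forbids short sales. The relative excess risk of $w\in\mathcal W_c$ is

$$\mathcal L_c(w)=\frac{w^\top\Sigma w}{\min_{v\in\mathcal W_c}v^\top\Sigma v}-1 .$$

### 2.1 The ARVM as a summary of the data

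Take an integer $1\le K\le n/2$, and put $m=n/K$, $n'=n-K+1$ and $m'=n'/K$. We average over $K$ subgrids and drop incomplete intervals, as in [16]:

$$\widehat\Sigma=\frac1K\sum_{l=0}^{n-K}(Y_{l+K}-Y_l)(Y_{l+K}-Y_l)^\top,\qquad \widehat\eta_i=\frac1{2n}\sum_{l=1}^n(Y_{l,i}-Y_{l-1,i})^2 .$$

With $\widehat H=\operatorname{diag}(\widehat\eta_1,\dots,\widehat\eta_p)$, the ARVM is $\widetilde\Sigma=\widehat\Sigma-2m'\widehat H$. The usual scale is $K=\lceil n^{2/3}\rceil$.

A procedure is *ARVM-based* if it is a function of $T_K=(\widetilde\Sigma,\widehat H)$. This covers thresholding, eigenvalue shrinkage, and the penalized estimator of [17] with its BIC tuning.

### 2.2 Spectral regularization

The following heuristic motivates the estimator. The ARVM is a weighted sum of outer products of frequency components of the returns, and the $j$th largest signal weight is about $m/j^2$ for $j\ge m$. An individual entry is dominated by the first $m$ components. In high dimension, however, the components are nearly orthogonal, so each one produces an eigenvalue of size $pm/j^2$. The noise has spectral norm about $m\sqrt{p/n}+pm/n$. Roughly $N$ components therefore stand above it, and flattening their eigenvalues restores equal weights.

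Fix a smooth nondecreasing function $f$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Let $\epsilon>0$ be a small constant depending on $(s,M)$, chosen in the proof. Suppose first that

$$p\ge n^{1/3}\quad\text{and}\quad m\le\epsilon^3N.\tag{3}$$

Define

$$k=\lfloor\epsilon^2N\rfloor,\qquad \lambda=\frac{pm}{\epsilon k^2},\qquad \widehat F=\frac pk\,f(\widetilde\Sigma/\lambda),\qquad \widehat\sigma=\frac{n\operatorname{tr}\widetilde\Sigma}{n'p}.$$

Thus $\widehat F$ is a rescaled, smoothed projection onto the leading eigenvectors. Its mean $\Phi(\Sigma,H)=\mathbb E_{\Sigma,H}\widehat F$ is a known continuous function of the parameters. Choose a measurable minimizer over $\Theta$ of

$$\|\widehat F-\Phi(\Sigma,H)\|_{\max}+|\widehat\sigma-\bar\sigma|+\|\widehat H-H\|.\tag{4}$$

If (3) fails, minimize $\|\widetilde\Sigma-\Sigma\|_{\max}$ over $\Theta$ instead. In either case, let $\widehat\Omega$ be the precision matrix of the minimizer. Let $\widehat w_c$ minimize $w^\top\widehat\Omega^{-1}w$ over $\mathcal W_c$.

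## 3. ASYMPTOTIC PROPERTIES

With $N$ as in (1), put

$$r=\min\{1,\sqrt{\log p/N}\}.$$

The theorems assume model (2) and (A1)–(A3). They hold for $n\ge n_0$, with constants $C,n_0,p_0$ that depend only on $(s,M)$.

**Theorem 3.1.** *For all $p\ge2$, all $1\le K\le n/2$ and every ARVM-based estimator $\check\Omega$,*

$$\sup_\Theta\ \mathbb P\big(\|\check\Omega-\Omega\|_{\max}\ge r/C\big)\ge1/2 .$$

*If $p\ge p_0$, every ARVM-based estimator of the zero pattern of $\Omega$ fails with probability at least $1/2$ at some parameter whose nonzero entries of $\Omega$ all have modulus at least $r/C$.*

The proof uses $H=I$, so knowing the noise variances does not help. The bound also applies to every larger model, including one with stochastic volatility and nonsynchronous trading. The next theorem shows that it is attained in model (2).

**Theorem 3.2.** *Suppose either that $K=\lceil n^{2/3}\rceil$ and $p\ge2$, or that $K\le n/2$ satisfies (3). Then, with $q=4\log p$,*

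$$\sup_\Theta\ \mathbb E\|\widehat\Omega-\Omega\|_1^q\le(Cr)^q .$$

*Consequently, if all nonzero entries of $\Omega$ have modulus at least $b$, thresholding $\widehat\Omega$ at $b/2$ recovers the zero pattern with probability at least $1-(2Cr/b)^q$.*

The minimax rate of ARVM-based estimators, in the largest-entry, spectral and column sum norms, is therefore

$$\min\Big\{1,\ \sqrt{\log p}\times\begin{cases}n^{-1/6},&p\le n^{1/3},\\ (np)^{-1/8},&n^{1/3}\le p\le n,\\ n^{-1/4},&p\ge n\end{cases}\Big\}.$$

The usual scale attains this rate for every $p$. When $p/n^{1/3}$ is large, so does every scale with $2\le m\le\epsilon^3N$. This includes $m=2$, for which the entries of the ARVM are not even consistent.

The proof of Theorem 3.1 also gives a lower bound for the raw prices, with $\sqrt n$ in place of $N$. For $p\ge n$, then, $\widehat\Omega$ is rate-optimal among all estimators.

**Theorem 3.3.** *Let $p\ge4$ and $c\in[1,\infty]$. For all $K\le n/2$, every ARVM-based portfolio $\check w\in\mathcal W_c$ satisfies*

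$$\sup_\Theta\mathbb E\,\mathcal L_c(\check w)\ge\frac1{CN}.$$

*Under the conditions of Theorem 3.2, $\sup_\Theta\mathbb E\,\mathcal L_c(\widehat w_c)\le C\log p/N$.*

## 4. NUMERICAL ILLUSTRATION

Table 1 evaluates (1) for one day of one-second prices. It ignores constants and is not a simulation.

*Table 1. Effective sample size of the ARVM for $n=23400$. The raw prices correspond to $\sqrt n\approx153$.*

| $p$ | $\le28$ | 100 | 500 | 3000 | $\ge23400$ |
|---|---|---|---|---|---|
| $N$ | 29 | 39 | 58 | 92 | 153 |

The empirical study in [17] has $n=23400$ and $p=100$. It lies near the start of the middle regime, where the orders of magnitude favor changing the input matrix over changing the penalty. The simulation design there has $n=200$ and $p=512$, and so has the proportions of the last regime.

## 5. DISCUSSION AND CONCLUSIONS

In model (2), the information that the ARVM retains about a pair of assets grows with the number of other assets in the matrix. Those assets may be uncorrelated with the pair. They help because they reveal the frequency components that averaging has mixed together.

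The results have three limitations. First, the upper bound is proved only for constant volatility, synchronous Gaussian data and fixed $(s,M)$. With time-varying volatility the filter would reweight time, and we do not know whether $r$ remains attainable. Second, (4) involves a search over sparsity patterns, and we make no claim about its computational cost. Third, the two portfolio bounds differ by a factor $\log p$.

## APPENDIX A. PROOFS

Constants $C$ may change from line to line, and $n$ is large throughout.

### A.1 Preliminaries

We use three standard groups of facts; see Vershynin [12] and Pisier [10]. Here $q\ge2$.

**(G1)** For a standard Gaussian vector $g$ and a symmetric $A$,
$$\|g^\top Ag-\operatorname{tr}A\|_{L^q}\le C(\sqrt q\|A\|_F+q\|A\|).$$

**(G2)** Let $G,G'$ be independent standard Gaussian matrices with $d$ columns. Then $\mathbb E\|AG\|\le\|A\|_F+\sqrt d\|A\|$. By the Hanson–Wright inequality and a net argument, $\|G^\top AG'\|$ has $L^2$ norm at most $C(\sqrt d\|A\|_F+d\|A\|)$. For symmetric $A$, the same bound holds for $\|G^\top AG-(\operatorname{tr}A)I\|$.

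**(G3)** If $x\sim\mathcal N(0,I/p)$ and $\xi$ is locally Lipschitz, then
$$\|\xi-\mathbb E\xi\|_{L^q}\le C\sqrt{q/p}\,\big\||\nabla\xi|\big\|_{L^q}.$$
If $\mathbb P(x\in\mathcal X_0)\ge1/2$, then $\mathbb P(\operatorname{dist}(x,\mathcal X_0)>t)\le e^{-pt^2/2}$.

Let $\Delta$ be the $n\times(n+1)$ first-difference matrix. For $l=0,\dots,n-K$, define matrices $L$ and $\Gamma$ by

$$(Ly)_l=\frac{y_{l+K}-y_l}{\sqrt K},\qquad(\Gamma z)_l=\frac1{\sqrt{nK}}\sum_{t=l+1}^{l+K}z_t .$$

Then $L=\sqrt n\,\Gamma\Delta$, $\|L\|^2\le4/K$, $\|L\|_F^2=2m'$, $\|\Gamma\|^2\le1/m$ and $\|\Gamma\|_F^2\le1$. The $j$th smallest eigenvalue of $\Delta\Delta^\top$ is $4\sin^2(\pi j/(2n+2))\ge j^2/n^2$.

**Lemma A.1.** *The eigenvalues $\gamma_1\ge\gamma_2\ge\cdots$ of $\Gamma\Gamma^\top$ satisfy $\gamma_j\le4m/j^2$. For $m\le j\le n/8$, they also satisfy $\gamma_j\ge m/(64\pi^2j^2)$.*

*Proof.* We have $\|\Gamma(\Delta\Delta^\top)^{1/2}\|^2\le4/(nK)$, and the $j$th singular value of $(\Delta\Delta^\top)^{-1/2}$ is at most $n/j$. This gives the upper bound.

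For the lower bound, let $u$ be supported on the blocks $(2iK,(2i+1)K]$ with $i\ge0$ and $(2i+2)K\le n$. There are at least $m/4$ such blocks. Put $z_l=u_{l+1}-u_l$. Then $(\Gamma^\top z)_t=(u_t-u_{t-K})/\sqrt{nK}$. The two terms have disjoint supports, so $|\Gamma^\top z|^2=2|u|^2/(nK)$.

Let $b=\lfloor n/(8j)\rfloor$, so that $1\le b\le K/8$. The blocks contain at least $(m/4)K/(2b)\ge j$ disjoint intervals of length $b$. On each interval place the bump $\sin(\pi t/(b+1))$, $t=1,\dots,b$. For $u$ in the span of these bumps, $|z|^2\le2\pi^2|u|^2/(b+1)^2$. Hence $|\Gamma^\top z|^2\ge m|z|^2/(64\pi^2j^2)$ on a subspace of dimension at least $j$. ∎

### A.2 Proof of Theorem 3.1

**Proposition A.2.** *Let $H=I$ and $0<\delta\le1/2$. Let $\Sigma_0$ have unit diagonal and eigenvalues in $[1/2,3/2]$. Let $(J,\vartheta)$ be a random pair with finitely many values, with $J\ne1$ and $|\vartheta|\le\delta$, such that rows $1$ and $J$ of $\Sigma_0$ are rows of the identity. If $\Sigma=\Sigma_0+\vartheta(e_1e_J^\top+e_Je_1^\top)$, then the mutual information satisfies*

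$$\mathcal I\big((J,\vartheta);T_K\big)\le C(1+\delta^2N).$$

*Proof.* The return vector of each asset has covariance $V=n^{-1}I+\Delta\Delta^\top$. Let $g_i$ be the return vector of asset $i$ multiplied by $V^{-1/2}$, and put $R=(nV)^{-1}$. The ordered eigenvalues of $R$ satisfy $\rho_j\le\min(1,n/j^2)$, so $\operatorname{tr}R^2\le\operatorname{tr}R\le C\sqrt n$.

Each $g_i$ is standard Gaussian, and $\operatorname{Cov}(g_i,g_l)=\Sigma_{il}R$ for $i\ne l$. The matrix $G=(g_2,\dots,g_p)$ is independent of $(J,\vartheta)$. Given $J$, the column $g_J$ is independent of the other columns. Moreover,

$$g_1\mid G,J,\vartheta\ \sim\ \mathcal N(\vartheta Rg_J,\ I-\vartheta^2R^2).$$

Let $P$ be an orthogonal projection depending only on $G$. Compare the conditional law of $Pg_1$ with the standard Gaussian law on the range of $P$. Since $-a-\log(1-a)\le a$ on $[0,1/4]$, the formula for the Kullback–Leibler divergence gives

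$$\mathcal I\big((J,\vartheta);Pg_1\mid G\big)\le\frac{\delta^2}2\,\mathbb E\big(|PRg_J|^2+\|PR\|_F^2\big).\tag{5}$$

Taking $P=I$ bounds the information in all the returns by $C\delta^2\sqrt n$. This proves the claim when $p\ge c_1n$, for any fixed $c_1>0$. From now on, let $p<c_1n$, where $c_1\le1/400$ is a small absolute constant.

*Step 1: reduction.* We have $\widehat\Sigma_{il}=g_i^\top Ag_l$, where $A=nV^{1/2}\Gamma^\top\Gamma V^{1/2}$, and $\widehat\eta_i=g_i^\top Vg_i/(2n)$. The nonzero eigenvalues of $A$ are those of $\Gamma\Gamma^\top+LL^\top$. Its ordered eigenvalues therefore satisfy

$$a_j\le4m/j^2+4/K.$$

Since $\|LL^\top\|\le4/K$ and $\operatorname{tr}LL^\top\ge n/K$, at least $n/8$ of the $a_j$ are at least $1/(2K)$.

Put $h=\lfloor N\rfloor$. Let $P_0$ project onto $h$ leading eigenvectors of $A$, and let $A_1=A(I-P_0)$. Let $P$ project onto the orthogonal sum of the ranges of $P_0$ and $A_1G$. Its rank is at most $2c_1n$. Then $T_K$ is a function of $G$, $Pg_1$ and

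$$Z=n^{-1/2}\big(Kg_1^\top A_1g_1,\ g_1^\top Vg_1\big).$$

By the chain rule, it suffices to bound (5) by $C\delta^2N$, and to bound $\mathcal I((J,\vartheta);Z\mid G,Pg_1)$ by $C$.

*Step 2: the off-diagonal entries.* Let the rows of $O$ be $d=\lceil n/10\rceil$ orthonormal eigenvectors of $A_1$ with eigenvalues at least $1/(2K)$. For a unit vector $v$, the Gaussian vector $OGv$ has covariance between $I/2$ and $3I/2$. So $|OGv|^2\in[d/4,2d]$ except with probability $e^{-n/C}$.

Take a union bound over a $1/100$-net of size at most $201^p$. For small $c_1$, it shows that $|OGv|\ge\sqrt d/3$ for all unit $v$, except with probability $e^{-n/C}$. On this event the smallest singular value of $A_1G$ is at least $\sqrt n/(CK)$. Hence, for every $y$,

$$|Py|^2\le|P_0y|^2+C(n/m^2)\,|G^\top A_1y|^2 .$$

The exceptional event contributes at most $Cne^{-n/C}$ to the expectation in (5). The terms with $P_0$ contribute at most $2h$. For the remaining terms,

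$$\mathbb E|G^\top A_1Rg_J|^2+\mathbb E\|G^\top A_1R\|_F^2\le2p\|A_1R\|_F^2+(\operatorname{tr}A_1R)^2 .$$

Von Neumann's trace inequality and $h\le\sqrt n$ give

$$\operatorname{tr}A_1R\le\sum_ja_{h+j}\rho_j\le\frac{Cm}h,\qquad\|A_1R\|_F^2\le\sum_ja_{h+j}^2\rho_j^2\le\frac{Cm^2}{h^3}.$$

The scale $m$ cancels, and the expectation in (5) is at most

$$C\Big(h+\frac{np}{h^3}+\frac n{h^2}\Big)\le CN,$$

because $np\le N^4$ and $n\le N^3$.

*Step 3: the diagonal entries.* The marginal law of $g_1$ is standard Gaussian. Thus

$$\operatorname{Var}Z_1=2K^2\|A_1\|_F^2/n\le C(n/h^3+1)\le C,\qquad\operatorname{Var}Z_2\le C.$$

The differential entropy of $Z$ given $(G,Pg_1)$ is therefore at most $C$. It remains to show that the density of $Z$ given $(G,Pg_1,J,\vartheta)$ is bounded by $C$, since the corresponding entropy is then at least $-\log C$.

Under this conditioning, $g_1=\mu+U\zeta$, where $\zeta$ is standard Gaussian, $U$ has range $\ker P$, and $3I/4\preceq U^\top U\preceq I$. For $t\in\mathbb R^2$, the variable $t^\top Z$ is a quadratic polynomial in $\zeta$. Its quadratic part has the matrix $n^{-1/2}U^\top(t_1KA+t_2V)U$.

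Because $\Delta\Delta^\top\preceq V$, the singular values of $t_1KA+t_2V$ dominate those of

$$\Delta^\top(t_1nK\,\Gamma^\top\Gamma+t_2I)\Delta=t_1KL^\top L+t_2\Delta^\top\Delta .$$

This matrix has spectral norm at most $6|t|$. If $K\ge2$, its off-diagonal entries show that its squared Frobenius norm is at least $n|t|^2$. So at least $n/50$ of its singular values are at least $|t|/2$.

Compression to $\ker P$ is a perturbation of rank at most $4c_1n$. The quadratic part thus has at least $n/100$ eigenvalues of modulus at least $3|t|/(8\sqrt n)$. A Gaussian quadratic polynomial whose quadratic part has eigenvalues $\nu_i$ satisfies $|\mathbb Ee^{\mathrm i(\cdot)}|\le\prod_i(1+4\nu_i^2)^{-1/4}$. The conditional characteristic function of $Z$ is therefore bounded by

$$\big(1+|t|^2/(2n)\big)^{-n/400}.$$

Its integral is at most $C$, which bounds the density.

If $K=1$, then $\widehat\Sigma_{11}=2n\widehat\eta_1$. We omit $Z_2$ and use the same argument with $t_2=0$. ∎

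*Proof of Theorem 3.1.* Take $\Sigma_0=I$ and $\delta=c_2r$, with $c_2\le1/2$. Let $(J,\vartheta)$ be uniform on $\{2,\dots,p\}\times\{\delta/\ell,2\delta/\ell,\dots,\delta\}$. All these parameters lie in $\Theta$. Since $\Omega_{1J}=-\vartheta/(1-\vartheta^2)$, their precision matrices are $\delta/\ell$ apart in the largest-entry norm.

By Fano's inequality and Proposition A.2, every decoder errs with probability at least

$$1-\frac{C(1+c_2^2\log p)+\log2}{\log(\ell(p-1))}.$$

This is at least $1/2$ for a small constant $c_2$ and a large constant $\ell$, which proves the first claim. For $p\ge p_0$ we may take $\ell=1$. The zero pattern then determines $J$, which proves the second claim. ∎

### A.3 Proof of Theorem 3.2

Until the final step, constants depend only on $M$ and $f$, and not on $\epsilon$ or $s$.

The proof rests on two lemmas. The first writes the filtered matrix as a product of two smooth odd factors with only $k$ rows. The second shows that such factors are small in every fixed direction.

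Let $\mathcal D$ be the set of pairs $(Q,E)$ in which $Q$ is $k\times p$ with all $k$ singular values in $(1/(4\sqrt M),4\sqrt M)$, and $E$ is symmetric $p\times p$ with $\|E\|<1/4$. Call a matrix function *tame* if it and its derivatives up to order three are bounded by $C$. All matrices and directions are measured in spectral norm.

**Lemma A.3.** *Let $D$ be any positive definite diagonal $k\times k$ matrix. There are tame $k\times p$ functions $U_1,U_2$ on $\mathcal D$, odd in $Q$, such that*

$$f(Q^\top DQ+E)=U_1^\top U_2 .$$

*Moreover, $f(Q^\top DQ)=Q^\top\Psi(QQ^\top)Q$, where $\Psi$ is tame on $\{I/(16M)\prec S\prec16MI\}$ and $\Psi(aI)=f(aD)/a$. The constants do not depend on $k$, $p$ or $D$.*

*Proof.* Sums and products of tame functions are tame. An inverse is tame if it is bounded and the function being inverted has bounded derivatives. If $S$ is symmetric and tame and $\phi\in C_c^\infty$, then $\phi(S)$ is tame. To see this, write $\phi(S)=\int\hat\phi(t)e^{\mathrm itS}dt$. By Duhamel's formula, the $j$th derivative of $e^{\mathrm itS}$ is at most $C(1+|t|)^j$.

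Put $A=Q^\top DQ+E$, $R=(I+A)^{-1}$ and $R_E=(I+E)^{-1}$. Woodbury's identity gives

$$R=R_E-R_EQ^\top(D^{-1}+QR_EQ^\top)^{-1}QR_E .$$

The middle matrix $D^{-1}+QR_EQ^\top$ is at least $I/(20M)$, and its derivatives do not involve $D$. Hence $R$ is tame. The function $y\mapsto f(1/y-1)$ is constant near $0$ and vanishes for $y\ge1/2$, so it extends from $(0,\infty)$ to a function in $C_c^\infty$. Thus $f(A)$ is tame.

Choose $\phi\in C_c^\infty$ with $|\phi|\le2$ and $\phi(y)=y/(1-y)$ on $[0,1/2]$. Then $A\phi(R)f(A)=f(A)$. Let $\Pi=Q^\top(QQ^\top)^{-1}Q$. Since $(I-\Pi)A=(I-\Pi)E$, we obtain

$$\big[I-(I-\Pi)E\phi(R)\big]f(A)=\Pi f(A).$$

Also $\|(I-\Pi)E\phi(R)\|\le1/2$. We may therefore take

$$U_1^\top=\big[I-(I-\Pi)E\phi(R)\big]^{-1}Q^\top(QQ^\top)^{-1},\qquad U_2=Qf(A).$$

For the last claim, the polar decomposition of $Q$ and $f(0)=0$ give $\Psi(S)=S^{-1/2}f(S^{1/2}DS^{1/2})S^{-1/2}$. This is tame by the argument above, applied with $Q=S^{1/2}$ and $E=0$. ∎

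**Lemma A.4.** *If $x\sim\mathcal N(0,I/p)$ and $y(x)\in\mathbb R^k$ is odd and $a$-Lipschitz, then $\||y|\|_{L^q}\le Ca\sqrt{(k+q)/p}$ for $q\ge2$.*

*Proof.* Each coordinate has mean zero, so (G3) gives $\mathbb E|y|^2\le Ca^2k/p$. Now apply (G3) to $|y|$. ∎

*Proof of Theorem 3.2.* Assume (3) first. Then

$$m\le2\epsilon k,\qquad k\le\epsilon^2p,\qquad k\le\epsilon^2\sqrt n,\qquad k^4\le np.\tag{6}$$

We may assume $\log p\le k$. Otherwise $r\ge\epsilon/2$, and the claim follows from $\|\widehat\Omega-\Omega\|_1\le2\sqrt sM$.

*Step 1: decomposition.* The $n\times p$ matrix of returns can be written as $n^{-1/2}G\Sigma^{1/2}+\Delta G'H^{1/2}$, where $G,G'$ are independent standard Gaussian matrices. Regard $x=(G,G')/\sqrt p$ as a $\mathcal N(0,I/p)$ vector.

Let $\theta$ be the $2p\times p$ matrix that stacks $\Sigma^{1/2}$ on $H^{1/2}$. We let $\theta$ range over the convex set defined by (A1) and (A2), without sparsity. We have $\widehat\Sigma=W^\top W$, where $W=(\Gamma G,LG')\theta$.

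Let the rows of $O$ be $k$ leading orthonormal eigenvectors of $\Gamma\Gamma^\top$. Put $\Lambda=\operatorname{diag}(\gamma_1,\dots,\gamma_k)$ and $P^\perp=I-O^\top O$. Then

$$\widetilde\Sigma/\lambda=Q^\top DQ+E,$$

where

$$Q=p^{-1/2}\Lambda^{-1/2}OW,\qquad D=p\Lambda/\lambda,\qquad E=(W^\top P^\perp W-2m'\widehat H)/\lambda .$$

Split $Q=Q_0+Q_1$, with $Q_0=x_1\Sigma^{1/2}$ and $Q_1=x_2H^{1/2}$, where

$$x_1=p^{-1/2}\Lambda^{-1/2}O\Gamma G,\qquad x_2=p^{-1/2}\Lambda^{-1/2}OLG'.$$

The matrix $\sqrt p\,x_1$ is standard Gaussian, and $x\mapsto x_1$ is a linear contraction. By Lemma A.1, the linear map $x\mapsto x_2$ has norm at most $Ck/\sqrt n\le C\epsilon$. By (G2) and (6),

$$\mathbb E\|x_1x_1^\top-I\|+\mathbb E\|x_2\|\le C\epsilon.\tag{7}$$

Next, write $\operatorname{Diag}$ for the diagonal part of a matrix. Then

$$E=\theta^\top\mathcal E_1\theta-\operatorname{Diag}(\theta^\top\mathcal E_2\theta).$$

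Each $\mathcal E_a$ has the form

$$\lambda^{-1}\Big[(A_1G,A_2G')^\top(A_1G,A_2G')-2m'\operatorname{diag}(0,I_p)\Big].$$

For $a=1$ take $(A_1,A_2)=(P^\perp\Gamma,P^\perp L)$, and for $a=2$ take $(A_1,A_2)=\sqrt{m'/n}\,(n^{-1/2}I,\Delta)$. The two centering terms cancel in $E$ because $H$ is diagonal. In both cases,

$$\|A_1\|^2\le\frac{4m}{k^2},\quad\|A_1\|_F^2\le\frac{4m}k,\quad\|A_2\|^2\le\frac{4m}n,\quad\big|\|A_2\|_F^2-2m'\big|\le\frac{4km}n .$$

Put $\tau=pm/k^2=\epsilon\lambda$. By (6), the second and fourth bounds are at most $C\tau$. For all $i,j$ we also have

$$\|A_i^\top A_j\|\le C\tau/p,\qquad\|A_i^\top A_j\|_F\le C\tau/\sqrt p .$$

The critical case is $\|A_2^\top A_2\|_F\le Cm/\sqrt n$, which uses $k^4\le np$.

In a unit direction of $x$, the derivative of $\lambda\mathcal E_a$ has norm at most $C\sqrt p\max_i(\|A_i^\top A_1G\|+\|A_i^\top A_2G'\|)$. The second derivative is at most $Cp\max_{i,j}\|A_i^\top A_j\|$. Hence (G2) yields

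$$\mathbb E\|\mathcal E_a\|+\mathbb E\|\partial_x\mathcal E_a\|+\|\partial_x^2\mathcal E_a\|\le C\epsilon.\tag{8}$$

*Step 2: localization.* Let $\mathcal X_0$ be the set on which all the random norms in (7) and (8) are at most $C\epsilon$. By Markov's inequality, $C$ can be chosen so that $\mathbb P(\mathcal X_0)\ge1/2$. This set is symmetric and does not depend on $\theta$. Define

$$\mathcal X=\{\operatorname{dist}(x,\mathcal X_0)<1/4\},\qquad\kappa(x)=\min\{1,(2-10\operatorname{dist}(x,\mathcal X_0))_+\}.$$

The function $\kappa$ is even, is $10$-Lipschitz, and has support inside $\mathcal X$. By (G3), $\mathbb P(\kappa<1)\le e^{-p/200}$.

For small $\epsilon$, the following statements hold on $\mathcal X$, uniformly in $\theta$.

- The singular values of $x_1$ lie in $[1/2,3/2]$.
- $Q_0$ and its derivatives $\partial_x$, $\partial_\theta$ and $\partial_x\partial_\theta$ are bounded by $C$.
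- $Q_1$, $E$ and the same derivatives are bounded by $C\epsilon$.

In particular, $(Q_0+tQ_1,tE)\in\mathcal D$ for $0\le t\le1$. Put $U_i^t=U_i(Q_0+tQ_1,tE)$. These matrices are odd in $x$, because $Q_0$ and $Q_1$ are odd and $E$ is even. After multiplication by $\kappa$, we extend them by zero outside $\mathcal X$. A function that is bounded by $a$ on $\mathcal X$, together with its derivative, then becomes globally $11a$-Lipschitz.

Finally, define $\Phi_\kappa(\theta)=\mathbb E[\kappa^2\widehat F]$. Since $\|\widehat F\|\le p/k$, we have $\|\Phi-\Phi_\kappa\|\le(p/k)e^{-p/200}\le C/k$.

*Step 3: fluctuations.* By Lemma A.3,

$$\kappa^2\widehat F_{ij}=\frac pk\langle y_1,y_2\rangle,\qquad y_1=\kappa U_1^1e_i,\quad y_2=\kappa U_2^1e_j .$$

Both vectors are odd and $C$-Lipschitz. The gradient of $\kappa^2\widehat F_{ij}$ is therefore at most $C(p/k)(|y_1|+|y_2|)$. For $q=4\log p\le4k$, (G3) and Lemma A.4 give

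$$\|\kappa^2\widehat F_{ij}-(\Phi_\kappa)_{ij}\|_{L^q}\le C\sqrt{\frac qp}\cdot\frac pk\cdot\sqrt{\frac kp}=C\sqrt{\frac qk}.$$

Removing the factor $\kappa^2$ costs at most $(p/k)e^{-p/(200q)}\le C/k$ in $L^q$.

The statistics $\widehat\eta_i$ and $\widehat\sigma$ are Gaussian quadratic forms, with biases $\Sigma_{ii}/(2n)$ and $-\bar\sigma/K$. The matrix of the first form has spectral norm $O(1/n)$ and Frobenius norm $O(n^{-1/2})$. For the second, $m^2\le n$ gives $O(1/p)$ and $O(p^{-1/2})$. By (G1), both errors are at most $C\sqrt{q/k}$ in $L^q$.

Taking a maximum over at most $p^2$ entries multiplies these bounds by at most $p^{2/q}=e^{1/2}$. Let $\delta$ be the value of (4) at the true parameter, plus $\sup_\theta\|\Phi-\Phi_\kappa\|$. We have shown that

$$\|\delta\|_{L^q}\le C\sqrt{\log p/k}.\tag{9}$$

*Step 4: the mean is nearly linear.* Put $\psi(a)=\operatorname{tr}f(aD)/(ka)$. We claim that

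$$\Phi_\kappa(\theta)=\psi(\bar\sigma)\Sigma+\varrho(\theta),\qquad\|\varrho(\theta)-\varrho(\theta')\|\le C\epsilon\|\theta-\theta'\|.\tag{10}$$

Fix unit vectors $u,v$. A dot denotes differentiation in $\theta$ along a direction of norm one. We make three replacements in $u^\top\Phi_\kappa v$, and show that each changes its derivative by at most $C\epsilon$.

First, we replace $(Q,E)$ by $(Q_0,0)$. By tameness and Step 2, the odd vectors $\kappa U_i^tu$ and $\kappa\dot U_i^tu$ are $C$-Lipschitz in $x$. Their $t$-derivatives are odd and $C\epsilon$-Lipschitz, since every term contains $(Q_1,E)$ or one of its derivatives. The same holds with $v$ in place of $u$. Lemma A.4, the product rule and the Cauchy–Schwarz inequality give

$$\Big|\partial_t\partial_\theta\,\frac pk\,\mathbb E\langle\kappa U_1^tu,\kappa U_2^tv\rangle\Big|\le C\epsilon .$$

Integrate over $t\in[0,1]$. At $t=0$ the expression being differentiated equals

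$$\frac pk\,\mathbb E\big[\kappa^2(Q_0u)^\top\Psi(S)\,Q_0v\big],\qquad S=x_1\Sigma x_1^\top .$$

Second, we replace $\Psi(S)$ by $\Psi(\bar\sigma I)$. On $\mathcal X$, the difference and its derivative in $\theta$ are bounded by

$$C\big(\|S-\bar\sigma I\|+\|\dot S-\dot{\bar\sigma}I\|\big).$$

By (G2), this has $L^2$ norm at most $C\sqrt{k/p}\le C\epsilon$. The vectors $Q_0u$, $Q_0v$ and their derivatives in $\theta$ have $L^4$ norms at most $C\sqrt{k/p}$. Hölder's inequality gives the required bound.

Third, we remove $\kappa^2$. By Hölder's inequality again, this changes the derivative by at most $Ce^{-p/400}\le\epsilon$.

What remains is $(p/k)\mathbb E[(Q_0u)^\top\Psi(\bar\sigma I)Q_0v]=\psi(\bar\sigma)u^\top\Sigma v$. Since $\theta$ ranges over a convex set, (10) follows.

The function $\psi$ is $C$-Lipschitz on $[1/M,M]$, because $yf'(y)$ is bounded. For a lower bound on $\psi$, let

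$$j_0=\big\lfloor k\sqrt{\epsilon/(128\pi^2M)}\big\rfloor .$$

For small $\epsilon$, (6) gives $j_0\ge m$. Lemma A.1 then shows that $D_{jj}\ge2M$ for $j\le j_0$. Thus

$$\psi(a)\ge\frac{j_0}{kM}\ge\frac{\sqrt\epsilon}C,\qquad1/M\le a\le M.\tag{11}$$

*Step 5: inversion.* Let $(\Sigma',H')$ minimize (4), and let $\theta'$ be the corresponding stacked square roots. Then $\|\Phi_\kappa(\theta')-\Phi_\kappa(\theta)\|_{\max}$, $|\bar\sigma'-\bar\sigma|$ and $\|H'-H\|$ are all at most $2\delta$. The matrix square root is Lipschitz under (A1) and (A2). So (10) and (11) give

$$\sqrt\epsilon\,\|\Sigma'-\Sigma\|_{\max}\le C\delta+C\epsilon\|\Sigma'-\Sigma\|.\tag{12}$$

Sparsity enters only now. Both precision matrices have $\|\cdot\|_1\le\sqrt sM$. Their difference $\widehat\Omega-\Omega=\widehat\Omega(\Sigma-\Sigma')\Omega$ has at most $2s$ nonzero entries per column. Therefore

$$M^{-2}\|\Sigma'-\Sigma\|\le\|\widehat\Omega-\Omega\|_1\le2s^2M^2\|\Sigma'-\Sigma\|_{\max}.\tag{13}$$

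Fix $\epsilon=\epsilon(s,M)$ so small that (13) allows the last term of (12) to be absorbed into the left side. Then $\|\widehat\Omega-\Omega\|_1\le C(s,M)\delta$, and (9) proves the bound under (3).

It remains to treat $K=\lceil n^{2/3}\rceil$ when (3) fails. In that case $N\le Cn^{1/3}$, and hence $p\le Cn^{1/3}$. Each entry of $\widetilde\Sigma$ is a Gaussian quadratic form with bias $O(1/m)$. Its matrix has spectral norm $O(1/m)$ and squared Frobenius norm $O(1/m+m^2/n)=O(n^{-1/3})$. By (G1),

$$\big\|\,\|\widetilde\Sigma-\Sigma\|_{\max}\big\|_{L^q}\le Cn^{-1/6}\sqrt{\log p}\le Cr .$$

Projection onto $\Theta$ at most doubles this error, and (13) completes the bound. The statement on the zero pattern follows from Markov's inequality. ∎

### A.4 Proof of Theorem 3.3

*Upper bound.* Let $w^*$ be the optimal portfolio, and put $\Sigma'=\widehat\Omega^{-1}$ and $d=\widehat w_c-w^*$. Optimality of $\widehat w_c$ over the convex set $\mathcal W_c$ gives $\widehat w_c^\top\Sigma'd\le0$. The excess variance is therefore

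$$2\widehat w_c^\top\Sigma d-d^\top\Sigma d\le2\|\Sigma-\Sigma'\|\,|\widehat w_c|\,|d|-|d|^2/M\le M\|\Sigma-\Sigma'\|^2|\widehat w_c|^2 .$$

Comparison with the equally weighted portfolio gives $|\widehat w_c|^2\le M^2/p$. Every portfolio has variance at least $1/(Mp)$. Hence $\mathcal L_c(\widehat w_c)\le M^4\|\Sigma-\Sigma'\|^2$, and the claim follows from (13) and Theorem 3.2.

*Lower bound.* Put $H=I$, $h=\lfloor p/4\rfloor$ and $\delta=N^{-1/2}/2$. Let $\Sigma$ have unit diagonal, with $\Sigma_{2i-1,2i}=\Sigma_{2i,2i-1}=\vartheta_i$ for $i\le h$ and zeros elsewhere. Draw the $\vartheta_i$ independently and uniformly from $\{\delta/\ell,\dots,\delta\}$.

The portfolio $w^*=\Omega\mathbf 1/(\mathbf 1^\top\Omega\mathbf 1)$ has all its weights in $[2/(3p),3/(2p)]$. It is therefore optimal for every $c\ge1$, and

$$\mathcal L_c(w)=(\mathbf 1^\top\Omega\mathbf 1)(w-w^*)^\top\Sigma(w-w^*)\ge\frac p3|w-w^*|^2 .$$

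Also $w^*_{2h+i}/w^*_{2i}=1+\vartheta_i$. So $\vartheta_i$ can be decoded from $\check w$ whenever $\check w_{2i}$ and $\check w_{2h+i}$ are both within $\delta/(C\ell p)$ of their optimal values.

Condition on the other correlations and relabel the assets. Proposition A.2 bounds the information about $\vartheta_i$ by an absolute constant. For a large constant $\ell$, Fano's inequality shows that decoding fails with probability at least $1/2$. Summing over $i\le h$ gives a Bayes risk of at least

$$\frac p3\cdot\frac h2\cdot\frac{\delta^2}{(C\ell p)^2}\ge\frac1{C'N}.\qquad∎$$
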